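# Nonlinear Functional Estimation with Fixed Memory: Moving Horizon Estimation for Analytic Systems with Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional detectability characterizes when a function of the state can be estimated stably, but the estimator behind this characterization processes all past data. We show that a fixed amount of data suffices for real-analytic systems with unknown constant parameters, additive process noise ranging over an open set, and bounded signals. The dynamic state must be analytically reconstructible from a finite data window, given the parameters and possibly an exponentially detectable auxiliary output. No excitation or identifiability is assumed.

The key result is a selection theorem. For every analytic model on a compact set, an online rule that retains a fixed number of samples preserves the largest weighted residual of the whole record up to a constant factor, for all parameter values and all times. Using these samples as an arrival cost gives a moving horizon estimator of fixed size. Under the stated assumptions, it is stable on compact operating regions exactly when the functional is detectable on such regions. Counterexamples show that analyticity cannot be weakened to smoothness, nor reconstructibility to detectability for known parameters. The number of retained samples is not explicit, and the optimization problem is in general nonconvex.

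## 1 Introduction

Models used for estimation often contain parameters that the data do not identify. The state augmented by these parameters is then not detectable, although physical states or certain parameter combinations may be. Functional estimation addresses this situation.

Muntwiler, Köhler and Zeilinger [1] proved that a stable functional estimator exists if and only if the system is incrementally input/output-to-output stable (δ-IOOS). Their estimator is a full information estimator (FIE), whose size grows with time. They leave computationally efficient designs open and name state and parameter estimation as the first case to consider.

The difficulty is that an earlier estimate does not summarize earlier data. It does not record which directions of the parameter space were excited. For models linear in the parameters, an information matrix supplies this record. For nonlinear parameterizations, the data define curved sets of admissible parameters, and the fitting cost need not lie in any finite-dimensional function space. We show that, for analytic models, a fixed number of suitably chosen samples nevertheless supplies the record.

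### 1.1 Related Work

For state estimation, the relation between detectability, FIE and moving horizon estimation (MHE) is developed in [3–5]. MHE with insufficient excitation is treated in [2,6,7].

The closest result is [2]. It assumes that the dynamic state is exponentially δ-IOOS and obtains an MHE that is practically stable. Its error bound contains an offset, proportional to the error of the parameter prior, which disappears only for an unbounded horizon. That result requires neither analyticity nor additive noise.

Storing informative samples is the idea of concurrent learning [8]. Its guarantees, like those of recent finite-excitation observers [9], rest on linear parameterization and an excitation condition. In computational geometry, maxima of linear functions, and hence of polynomials of bounded degree, can be approximated using boundedly many of them [11]. Chan [12] maintains such approximations over a data stream in constant space. For analytic models, Sontag [13] showed that a bounded number of generic experiments distinguishes all distinguishable parameters. That result concerns exact data and freely chosen experiments.

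Our proof borrows three ideas:

- the induction by Weierstrass division that proves Rückert's basis theorem [16];
- a finiteness lemma of Denef and van den Dries [15, Lem. 4.12];
- an elimination array in the style of Gentleman and Kung [14], whose pivots change only after geometric growth, as in [12].

To our knowledge, the resulting selection theorem for general analytic models is new.

### 1.2 Contribution

Theorem 8 shows that, for an analytic residual on a compact set, a fixed number of samples selected online controls the residuals of all past samples. The guarantee is multiplicative, so it remains informative however weak the excitation is. It does not deteriorate with time.

Under Assumptions 1 and 5 below, this has three consequences.

1. An MHE of fixed size returns the endpoint of a solution that fits the past data nearly as well as the true one (Theorem 10).
2. On compact operating regions, functional detectability is necessary and sufficient for stability of this MHE, without an offset (Corollary 11).
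3. If no auxiliary output is needed, discounting can be removed. Information from a single exciting interval is then retained forever (Corollary 12).

The result does not cover every system considered in [1]. Proposition 13 shows that, if either analyticity or reconstructibility is dropped, there are functional detectable systems for which every estimator needs a higher order of memory.

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$, the $i$-th entry of $v$ is $[v]_i$, and $\mathbb I_{[a,b]}$ is the set of integers in $[a,b]$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. A maximum over an empty set is zero. A function is *analytic on a set* if it is real-analytic on an open neighborhood of that set. It is then Lipschitz on compact subsets.

## 2 Problem Setup

Consider the system with state $x_t=(s_t,\theta)$ given by

$$
s_{t+1}=f(s_t,\theta,u_t)+w_t,\qquad y_t=h(s_t,\theta,u_t),\qquad z_t=\phi(s_t,\theta). \tag{1}
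$$

Here $s_t\in\mathbb S\subseteq\mathbb R^{n_s}$ is the dynamic state, $\theta\in\Theta\subset\mathbb R^m$ a constant parameter, $u_t\in\mathbb U$ an input, $w_t$ the process noise, and $y_t\in\mathbb R^{n_y}$ the output. We wish to estimate $z_t$. The true noise lies in a set $\mathbb W$.

**Assumption 1 (Analytic model).** The sets $\Theta,\mathbb U$ are compact, $\mathbb S$ is closed, and $\mathbb W\subseteq\mathbb R^{n_s}$ is open. The maps $f,h$ are analytic on $\mathbb S\times\Theta\times\mathbb U$.

The set $\mathbb W$ may be arbitrarily small. The input sequence belongs to a class $\mathcal U$, which may contain one sequence or all of them. A single sequence gives a time-varying system as in [1].

A *solution* is a sequence satisfying (1) with $s_t\in\mathbb S$, $\theta\in\Theta$, $u_t\in\mathbb U$ and arbitrary $w_t$. An *operating region* is a compact set $\mathbb S_0\times\mathbb W_0\subseteq\mathbb S\times\mathbb W$. The true solution stays in a known operating region.

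Write $d_t=(u_t,w_t,y_t)$. An estimator started at time $t_0$ receives a prior $\bar x=(\bar s,\bar\theta)$ and approximations $\bar d_j$ of $d_j$. It computes $\hat z_t$ from those with $j<t$. Typically $\bar w_j=0$ and $\bar y_j$ is a noisy measurement. Since $\bar u_j$ may differ from $u_j$, further non-additive noise can be included in the input.

Fix a compact set $\mathbb D\subset\mathbb U\times\mathbb R^{n_s}\times\mathbb R^{n_y}$ containing all values of $d_t$ in the operating region. We assume $\bar d_j\in\mathbb D$. Replacing a datum by a nearest point of $\mathbb D$ ensures this and at most doubles its error.

## 3 Functional Estimation and Detectability

### 3.1 Stability and Functional Detectability

We use the notions of [1], restricted to operating regions and with errors in the input admitted.

**Definition 2 (Input-to-output stability).** An estimator is incrementally input-to-output stable (δ-IOS) on an operating region if there is $\beta\in\mathcal{KL}$ such that

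$$
\|z_t-\hat z_t\|\le\max\Big\{\beta(\|x_{t_0}-\bar x\|,t-t_0),\ \max_{j\in\mathbb I_{[t_0,t-1]}}\beta(\|d_j-\bar d_j\|,t-j)\Big\} \tag{2}
$$

for all $t\ge t_0\ge0$, all inputs in $\mathcal U$, all solutions staying in the region, and all priors and data.

**Definition 3 (Functional detectability).** The functional $\phi$ is δ-IOOS if, for every operating region, there is $\beta\in\mathcal{KL}$ such that

$$
\|z_t-\tilde z_t\|\le\max\Big\{\beta(\|x_{t_0}-\tilde x_{t_0}\|,t-t_0),\ \max_{j\in\mathbb I_{[t_0,t-1]}}\beta(\|d_j-\tilde d_j\|,t-j)\Big\} \tag{3}
$$

for all $t\ge t_0\ge0$ and any two solutions that stay in the region and share an input in $\mathcal U$.

Either property is *exponential* if one can take $\beta(v,k)=C\lambda^kv$ with $\lambda\in(0,1)$.

For $\mu\in(0,1]$, define the discounted data error

$$
E_t^\mu=\max\Big\{\mu^{t-t_0}\|x_{t_0}-\bar x\|,\ \max_{j\in\mathbb I_{[t_0,t-1]}}\mu^{t-j}\|d_j-\bar d_j\|\Big\}.
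$$

Similarly, the distance between two solutions on $\mathbb I_{[t_1,t]}$ is

$$
\Delta_t^\mu=\max\Big\{\mu^{t-t_1}\|x_{t_1}-\tilde x_{t_1}\|,\ \max_{j\in\mathbb I_{[t_1,t-1]}}\mu^{t-j}\|d_j-\tilde d_j\|\Big\}.
$$

**Lemma 4.** Let Assumption 1 hold and let $\phi$ be δ-IOOS. Fix an operating region and a compact set $\mathbb S_1$ with $\mathbb S_0\subseteq\mathbb S_1\subseteq\mathbb S$. For each $\mu\in(0,1]$ there is $\gamma\in\mathcal K$ such that

$$
\|z_t-\tilde z_t\|\le\gamma(\Delta_t^\mu)
$$

for any two solutions sharing an input in $\mathcal U$, provided the first stays in the operating region and the second has $\tilde s_j\in\mathbb S_1$ throughout. If $\phi$ is exponentially δ-IOOS, there is $\lambda_\phi\in(0,1)$ such that $\gamma$ can be chosen linear whenever $\mu\ge\lambda_\phi$.

Appendix A.1 contains the proof. The noise of the second solution need not lie in $\mathbb W$.

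### 3.2 Reconstructibility

Let $\zeta_t=\psi(s_t,\theta)$ be an auxiliary functional, which may be absent. For $\ell\ge1$, define the window

$$
\omega_t=(d_i,\zeta_{i+1})_{i=t-\ell}^{t-1}\ \in\ \Omega:=\big(\mathbb U\times\mathbb R^{n_s}\times\mathbb R^{n_y}\times\psi(\mathbb S\times\Theta)\big)^\ell .
$$

**Assumption 5 (Reconstructibility for known parameters).** There are $\ell\ge1$ and an analytic map $\sigma:\Theta\times\Omega\to\mathbb S$ such that $s_t=\sigma(\theta,\omega_t)$ along all solutions. If $\psi$ is present, it is continuous and exponentially δ-IOOS.

**Remark 6 (Systems covered).**

- **Detectable dynamic state.** If $s$ is exponentially δ-IOOS, the type of condition used in [2], take $\psi(s,\theta)=s$, $\ell=1$ and $\sigma=\zeta_t$.
- **Observability for known parameters.** Let $\mathbb S=\mathbb R^{n_s}$, and let $f,h$ be analytic for all $s$ and all $\theta,u$ in fixed open neighborhoods of $\Theta,\mathbb U$. Suppose that, on these neighborhoods, solutions with equal parameters, inputs and noise satisfy $\|s_{t-\ell}-\tilde s_{t-\ell}\|\le c\sum_{i=t-\ell}^{t-1}\|y_i-\tilde y_i\|$. Then Assumption 5 holds without $\psi$.

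  Indeed, the map from initial state, parameter, inputs and noise to $(\theta,\omega_t)$ is a proper injective analytic immersion. Thus $s_t$ is an analytic function on a closed analytic submanifold of an open set. Every such function extends analytically to the open set [18,19].

Neither case requires that the data determine $\theta$.

## 4 Sample Selection

Consider a stream of samples $a_j\in\mathbb A$ with weights $c_j>0$.

**Definition 7 (Stack).** A *stack of size $N$* has $N$ registers, each empty or holding one weighted sample. When a sample arrives, each register is emptied, or filled with that sample or the previous content of some register. The choice depends only on the register contents, the new sample, and the ratios of their weights. We write $S_t$ for the indices stored after sample $t$ has arrived.

A discarded sample is therefore never available again.

**Theorem 8 (Selection theorem).** Let $\mathbb A$ and $\Theta$ be compact subsets of Euclidean spaces, and let $g:\mathbb A\times\Theta\to\mathbb R^n$ be analytic. There are constants $N,C$ and a stack of size $N$ such that

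$$
\max_{j\le t}c_j\|g(a_j,\theta)\|\ \le\ C\max_{j\in S_t}c_j\|g(a_j,\theta)\| \tag{4}
$$

for every stream, every $t$, and every $\theta\in\Theta$.

The proof is given in Appendix A.2. Near each parameter value, the stack keeps one residual as a pivot and divides incoming residuals by it. The remainders are described by functions of fewer variables and are passed to further stacks. A pivot is replaced only by a much larger one. The effects of successive replacements then form a geometric series, which makes $C$ independent of time.

**Remark 9 (Selection without power series).** Let $c_j=\mu^{-j}$. One may instead collect $K$ new samples at a time and then retain any $N$ of the available samples that dominate the others as in (4). Theorem 8 guarantees such a subset. A sample of age $k$ has passed through at most $1+k/K$ selections, so

$$
\max_{j\le t}(\mu C^{-1/K})^{t-j}\|g(a_j,\theta)\|\le C\max_{j\text{ stored}}\mu^{t-j}\|g(a_j,\theta)\|.
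$$

This simpler rule changes the discount factor by an arbitrarily small amount.

## 5 Moving Horizon Estimation

### 5.1 MHE Formulation

Fix an operating region, a horizon $M$ and a discount factor $\mu$. If $\psi$ is present, let $\bar\zeta_j$ be a point of $\mathbb Z_0:=\psi(\mathbb S_0\times\Theta)$ nearest to $\psi(\hat x_j)$, where $\hat x_j$ is the estimate computed at time $j$. Form $\bar\omega_j$ from the barred quantities. True and barred windows lie in the compact set $\Omega_0=(\mathbb D\times\mathbb Z_0)^\ell$. Set

$$
\mathbb S_1=\mathbb S_0\cup\sigma(\Theta\times\Omega_0).
$$

For $d=(u,w,y)$, the one-step residual is

$$
r(s,s^+,\theta,d)=\big(s^+-f(s,\theta,u)-w,\ h(s,\theta,u)-y\big).
$$

Eliminating the states by $\sigma$ gives

$$
g(a_j,\theta)=r\big(\sigma(\theta,\bar\omega_j),\sigma(\theta,\bar\omega_{j+1}),\theta,\bar d_j\big),\qquad a_j=(\bar\omega_j,\bar\omega_{j+1}). \tag{5}
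$$

Here $\bar d_j$ is part of $\bar\omega_{j+1}$. The function $g$ is analytic on $\Omega_0^2\times\Theta$, so Theorem 8 applies.

At time $t\ge t_0+\ell+M$, put $\tau=t-M$. The stack has received the samples $a_j$, $j\in\mathbb I_{[t_0+\ell,\tau-1]}$, with weights $\mu^{-j}$. Let $S$ be its stored indices. The MHE minimizes

$$
\max\Big\{\mu^{t-t_0}\|\theta-\bar\theta\|,\ \max_{j\in S}\mu^{t-j}\|g(a_j,\theta)\|,\ \max_{j\in\mathbb I_{[\tau,t-1]}}\mu^{t-j}\|r(s_j,s_{j+1},\theta,\bar d_j)\|\Big\} \tag{6}
$$

over $\theta\in\Theta$ and $s_{\tau+1},\dots,s_t\in\mathbb S_0$, with $s_\tau=\sigma(\theta,\bar\omega_\tau)$.

During the initial phase $t<t_0+\ell+M$, it instead minimizes

$$
\max\Big\{\mu^{t-t_0}\|(s_{t_0},\theta)-\bar x\|,\ \max_{j\in\mathbb I_{[t_0,t-1]}}\mu^{t-j}\|r(s_j,s_{j+1},\theta,\bar d_j)\|\Big\} \tag{7}
$$

over $\theta\in\Theta$ and $s_{t_0},\dots,s_t\in\mathbb S_0$.

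Minimizers exist by compactness. Any minimizer defines $\hat x_t=(\hat s_t,\hat\theta)$ and $\hat z_t=\phi(\hat x_t)$. The numbers of variables, objective terms and stored samples are bounded independently of $t$.

### 5.2 Theoretical Analysis

**Theorem 10.** Let Assumptions 1 and 5 hold, and fix an operating region. Choose the design parameters as follows:

- **(a)** If $\psi$ is absent, take $M=0$ and $\rho=\mu\in(0,1]$.
- **(b)** If $\psi$ is present, take $\lambda_\psi\le\mu<\rho\le1$, with $\lambda_\psi$ from Lemma 4, and take $M\ge1$ sufficiently large.

Then there is a constant $C_*$ with the following property. For every input in $\mathcal U$, every true solution in the region, all priors and data, and all $t\ge t_0$, the estimate $\hat x_t$ is the endpoint of a solution on $\mathbb I_{[t_1,t]}$ with the true input and with dynamic states in $\mathbb S_1$. Its distance from the true solution satisfies

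$$
\Delta_t^\mu\le C_*E_t^\rho . \tag{8}
$$

Here $t_1=t_0$ during the initial phase and $t_1=t_0+\ell$ afterwards.

Appendix A.3 gives the proof. Optimality bounds the stored residuals, and Theorem 8 extends this bound to the discarded ones. In case (b), a small-gain argument accounts for the use of earlier estimates.

Inequality (8) is the type of bound on which stability of FIE rests. It gives the fixed-size counterpart of [1, Cor. 10].

**Corollary 11.** Under Assumptions 1 and 5, the following are equivalent for any functional $\phi$:

1. $\phi$ is δ-IOOS.
2. On every operating region, some estimator with unrestricted memory is δ-IOS.
3. On every operating region, the MHE of Theorem 10 with $\rho<1$ is δ-IOS.

The exponential versions are also equivalent, with $\mu$ in statement 3 chosen sufficiently close to one.

*Proof.* **Sufficiency:** Under statement 1, Lemma 4 and (8) give $\|z_t-\hat z_t\|\le\gamma(C_*E_t^\rho)$. This is (2) with $\beta(v,k)=\gamma(C_*\rho^kv)$. In the exponential case, $\gamma$ is linear for $\mu\ge\lambda_\phi$. Thus statement 3 holds, and it implies statement 2.

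**Necessity:** We argue as in [1, Prop. 5]. Given two solutions in an operating region, supply the estimator with the exact initial state and data of the second. Applying (2) to the second solution gives $\hat z_t=\tilde z_t$. Applying it to the first gives (3). ∎

The estimate $\hat x_t$ does not depend on $\phi$. One MHE therefore serves all detectable functionals. In case (a), its design does not depend on the input class either, and asymptotic stability requires no knowledge of detectability bounds.

### 5.3 MHE without Discounting

Functional detectability requires information to be renewed over time. The stack can also preserve information that is never renewed.

**Corollary 12.** Let Assumptions 1 and 5 hold with $\psi$ absent, and fix an operating region. Take $M=0$ and $\mu=1$, and omit the first term of (6). There is $C_*$ such that the following holds whenever $\|d_j-\bar d_j\|\le\delta$ for all $j$. For every $t\ge t_0+\ell$, the estimate $\hat x_t$ is the endpoint of a solution with the true input, dynamic states in $\mathbb S_1$, and

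$$
\|\hat d_j-d_j\|\le C_*\delta\qquad\text{for all }j\in\mathbb I_{[t_0+\ell,t-1]}.
$$

The proof is part of Appendix A.3. In set-membership terms [10], the estimate is consistent with every datum after the first $\ell$, up to a constant inflation of the noise bound. The estimator does not need to know $\delta$.

For example, suppose a finite interval $I$ starting at or after $t_0+\ell$ determines a parameter combination $\varphi(\theta)$. By this we mean that, for some $\gamma\in\mathcal K$,

$$
\|\varphi(\theta)-\varphi(\tilde\theta)\|\le\gamma\big(\max_{j\in I}\|d_j-\tilde d_j\|\big)
$$

for all solutions in $\mathbb S_1$ with the true input. Then $\|\varphi(\theta)-\varphi(\hat\theta)\|\le\gamma(C_*\delta)$ at all later times, whatever inputs follow.

## 6 Discussion

### 6.1 Relation to Existing MHE Schemes

For the input classes allowed here, earlier estimates cannot replace the stack. Let $\theta=(p,q)\in[0,1]^2$ and

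$$
s_{t+1}=[u_t]_1q+w_t,\qquad z_t=s_t, \tag{9}
$$

with $\mathbb S=\mathbb W=\mathbb R$ and $y_t=[u_t]_2p+[u_t]_3q$. Assumption 5 holds with $\ell=1$ and no auxiliary output.

Let $\mathcal U$ contain the inputs that vanish except at two times $T$ and $T+k$, where

$$
u_T\in\{(0,1,0),(0,0,1)\},\qquad u_{T+k}=(2^{-k},1,1).
$$

The parameter affects $z_t$ only at $t=T+k+1$, through the term $2^{-k}q$. If $t_0\le T$, then $|q-\tilde q|\le|y_T-\tilde y_T|+|y_{T+k}-\tilde y_{T+k}|$. If $t_0>T$, then $2^{-k}\le2^{-(t-t_0)}$. Hence $z$ is exponentially δ-IOOS with $\lambda=1/2$.

Take $\bar x=0$, $s_0=0$ and exact, noise-free data. Compare $\theta=(0,1)$ under the first input with $\theta=(1,0)$ under the second. Both outputs vanish before $T+k$ and equal one at that time.

Suppose an MHE with horizon $M\le k$ uses older data only through earlier estimates, and returns the prior trajectory while it fits exactly. The schemes in [2,4] with positive definite weights have these properties. Such an MHE gives the same estimate at $T+k+1$ in both experiments. Its error in one of them is at least $2^{-k-1}$. Since $T$ is arbitrary, it is not δ-IOS.

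An information matrix would resolve this linear example. Theorem 8 provides a replacement for general analytic parameterizations.

### 6.2 Role of the Assumptions

To compare arbitrary estimators, we measure memory in bits. An estimator with $b$ bits is an automaton with at most $2^b$ states and a fixed initial state. It reads the exact data $d_t$, and its transition and output maps may depend on time.

Such an estimator has *accuracy $\epsilon$* on an operating region if there is a time after which $\|\hat z_t-z_t\|\le\epsilon$ for all inputs in $\mathcal U$ and all solutions that start at $t_0=0$ and stay in the region.

**Proposition 13.**

1. Under Assumptions 1 and 5, every exponentially δ-IOOS functional can be estimated with accuracy $\epsilon$ on a given operating region using $O(\log(1/\epsilon))$ bits.
2. There is a system satisfying both assumptions, except that $h$ is only $C^\infty$, with an exponentially δ-IOOS functional that requires $\Omega(\log^2(1/\epsilon))$ bits.
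3. The same lower bound holds for an exponentially δ-IOOS functional of a polynomial system that satisfies Assumption 1 and is incrementally exponentially stable for every known parameter.

Appendix B contains the proof. In both counterexamples, a late measurement reveals which part of the earlier data was needed.

## 7 Example

Consider the input-output model

$$
[s_{t+1}]_1=F(s_t,\theta,u_t)+[w_t]_1,\qquad [s_{t+1}]_i=[s_t]_{i-1}+[w_t]_i\quad(i\ge2),
$$

with $y_t=[s_t]_1$ and $\mathbb S=\mathbb R^{n_s}$. Let $F$ be a neural network with $\tanh$ activations, whose weights $\theta$ are all unknown within a compact set. Different weights can represent the same network, so in general no input makes $\theta$ detectable.

By the shift structure, $s_{t-1}$ is a linear function of $d_{t-n_s},\dots,d_{t-1}$. One further step of the model expresses $s_t$ analytically in these data and $\theta$. Assumption 5 therefore holds with $\ell=n_s$ and no auxiliary output.

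Problem (6) becomes a fit of the weights to at most $N$ stored windows. By Corollary 11, its discounted version is stable for every functional that is detectable along the applied inputs. By Corollary 12, its undiscounted version fits the record after the first $n_s$ steps within a constant multiple of the noise level. The number $N$ depends on the architecture and the compact sets, but not on the length of the record or its excitation.

## 8 Conclusion

For analytic systems with constant parameters, additive process noise and a reconstructible dynamic state, functional detectability on compact regions characterizes stability of an MHE of fixed size. The reason is that boundedly many samples, selected online, preserve an analytic maximum-residual cost up to a constant factor. Smoothness alone, or detectability for known parameters alone, does not give the same memory requirement.

The proof does not give useful numerical bounds on $N$ or $C$, and the analysis assumes that (6) is solved globally. Explicit bounds for particular model families and efficient numerical implementations remain open.

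## A Proofs of Sections 3–5

### A.1 Proof of Lemma 4

Choose $\delta_0>0$ such that the closed $\delta_0$-neighborhood $\mathbb W_1$ of $\mathbb W_0$ lies in $\mathbb W$. Let $\beta$ satisfy (3) on $\mathbb S_1\times\mathbb W_1$. Let $D$ bound all differences of states and data in this region.

If some $\tilde w_j$ lies outside $\mathbb W_1$, take the last such $j$. Then $\|d_j-\tilde d_j\|>\delta_0$, and

$$
\mu^{t-j-1}\|x_{j+1}-\tilde x_{j+1}\|\le\frac{D}{\mu\delta_0}\Delta_t^\mu.
$$

Restricting both solutions to $\mathbb I_{[j+1,t]}$ thus increases their distance by at most a constant factor. We may therefore assume that both stay in $\mathbb S_1\times\mathbb W_1$.

Define

$$
\gamma_0(v)=\sup_{k\ge0}\beta(\min\{D,\mu^{-k}v\},k).
$$

By (3), $\|z_t-\tilde z_t\|\le\gamma_0(\Delta_t^\mu)$. The function $\gamma_0$ is bounded and nondecreasing. It tends to zero as $v\to0$, because each term does and $\beta(D,k)\to0$. Hence it has a majorant of class $\mathcal K$.

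If $\beta(v,k)=C\lambda^kv$ and $\mu\ge\lambda$, then $\gamma_0(v)\le Cv$. ∎

### A.2 Proof of Theorem 8

We use three classical facts about the ring of real-analytic germs at a point [16,17].

- The ring is Noetherian.
- Every ideal $I$ satisfies $I=\bigcap_i(I+\mathfrak m^i)$, where $\mathfrak m$ is the maximal ideal (Krull's theorem).
- Suppose the restriction of a germ $P$ to the axis of a coordinate $\xi$ has finite vanishing order $e\ge0$. Then every germ can be written as $QP+\sum_{i<e}R_i\xi^i$, where $Q,R_i$ are analytic and the $R_i$ do not depend on $\xi$ (Weierstrass division).

**Part I: Tame families.** For $0\le k\le m$, let $\mathcal O_k$ be the germs at $0\in\mathbb R^m$ that depend only on $\xi_1,\dots,\xi_k$. In particular, $\mathcal O_0=\mathbb R$.

Call a subset of $\mathcal O_k$ *tame* if it is contained in $\{G(a,\cdot):a\in K\}$, where $K$ is a compact subset of some Euclidean space and $G(a,\xi_1,\dots,\xi_k)$ is analytic on $K\times\{0\}$. A set of tuples is tame if each component ranges over a tame set. A *tame cone* consists of the nonnegative multiples of a tame set of tuples.

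Tameness is preserved by the following operations:

- finite unions, using disjoint copies of the parameter sets in a common Euclidean space;
- sums and products, using the product of the parameter sets;
- multiplication by bounded scalars, using one further parameter;
- a fixed orthogonal change of the variables $\xi_1,\dots,\xi_k$.

The members of a tame set have uniformly bounded analytic representatives on a common ball. Identities between these germs hold throughout that ball by analytic continuation.

**Part II: Uniform division.** Let $\mathcal F\subset\mathcal O_k$ be tame. For an integer $\nu$, let $|g|$ be the largest modulus of a Taylor coefficient of $g$ of degree at most $\nu$. We first show that $\nu$ can be chosen so that $|g|>0$ for all nonzero $g\in\mathcal F$ and

$$
\mathcal P=\{g/|g|:g\in\mathcal F,\ g\ne0\}
$$

is tame. This step is essentially [15, Lem. 4.12].

Write $G(a,\xi)=\sum_\alpha G_\alpha(a)\xi^\alpha$ and fix $a_0\in K$. In the ring of germs at $(a_0,0)$, let $I$ be the ideal generated by all $G_\alpha$. It is generated by those of degree at most some $\nu$. Taylor expansion in $\xi$ gives $G\in I+\mathfrak m^i$ for every $i$. Therefore $G\in I$, that is,

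$$
G(a,\xi)=\sum_{\deg\alpha\le\nu}G_\alpha(a)H_\alpha(a,\xi)
$$

near $(a_0,0)$, with analytic $H_\alpha$.

Cover $K$ by finitely many closed balls on which such identities hold, and take the largest $\nu$. If $|G(a,\cdot)|=0$, the identity shows that $G(a,\cdot)=0$. Otherwise, the normalized germ equals $\sum b_\alpha H_\alpha(a,\cdot)$ with $b_\alpha\in[-1,1]$. Hence $\mathcal P$ is tame.

Now let $k\ge1$ and write $\mathcal P\subseteq\{P(b,\cdot):b\in K'\}$. We may restrict $K'$ to the compact subset where $|P(b,\cdot)|=1$. Fix $(a_0,b_0)\in K'\times K'$.

The lowest nonzero homogeneous part of $P(b_0,\cdot)$ has degree at most $\nu$. After an orthogonal change of $\xi_1,\dots,\xi_k$, it does not vanish identically on the $\xi_k$-axis. We can thus divide $P(a,\xi)$ by $P(b,\xi)$ as germs in $(a,b,\xi)$ at $(a_0,b_0,0)$.

Finitely many of these local divisions cover $K'\times K'$. We obtain finitely many coordinate systems and tame sets $\mathcal Q\subset\mathcal O_k$, $\mathcal R\subset\mathcal O_{k-1}$. For any nonzero $g,p\in\mathcal F$, one of these coordinate systems gives

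$$
\frac g{|g|}=Q\frac p{|p|}+\sum_{i<\nu}R_i\xi_k^i,\qquad Q\in\mathcal Q,\quad R_i\in\mathcal R. \tag{10}
$$

Fix one such representation for each pair of normalized germs. For $k=0$, identity (10) holds with $\nu=0$ and $Q=\pm1$.

**Part III: A local stack.** We prove the following statement.

> Let $k_1\le\dots\le k_n\le m$, and let $\mathcal F$ be a tame cone in $\mathcal O_{k_1}\times\dots\times\mathcal O_{k_n}$. There are a ball $B$ about zero, a constant $C$, and a finite stack for streams in $\mathcal F$ such that, at every time, each element $g$ received so far satisfies
> $$g(\xi)\in C\,H(\xi)\qquad(\xi\in B). \tag{11}$$
> Here $H(\xi)$ is the convex hull of zero, the values of the stored elements at $\xi$, and their negatives. The decisions of the stack are invariant under a common positive scaling of its contents and the new element.

Associate with $(k_1,\dots,k_n)$ the vector counting how many entries equal $m,m-1,\dots,0$. We use induction on this vector in lexicographic order, which is well-founded. For $n=0$, nothing needs to be stored.

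Let $n\ge1$ and $k=k_1$. Apply Part II to the first components of the tame set generating $\mathcal F$. For a tuple $g$, let $|g|$ refer to its first component. Let $C_0\ge1$ bound the members of $\mathcal Q$ on a ball, and set $\Lambda=2C_0$.

For $g,p\in\mathcal F$ with $0<|g|\le\Lambda|p|$, use the division (10) of their first components to define

$$
[g,p]=g-\frac{|g|}{|p|}Qp. \tag{12}
$$

Its first component is $|g|\sum_{i<\nu}R_i\xi_k^i$. *Encode* $[g,p]$ by replacing this component with its $\nu$ coefficients $|g|R_i\in\mathcal O_{k-1}$. If $\nu=0$, delete the component. The other components remain in $\mathcal O_{k_2},\dots,\mathcal O_{k_n}$, because $k$ is the smallest index.

For each coordinate system, the encoded tuples lie in a tame cone. To see this, write $g$ and $p$ as multiples $c,c'$ of members of the generating tame set, and divide (12) by $\max\{c,c'\}$. All remaining scalar factors are bounded, so Part I applies.

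Encoding replaces one index $k$ by finitely many smaller ones. The induction hypothesis therefore gives a *child stack* for each of the finitely many coordinate systems.

Our stack keeps one pivot $p$, initially absent. It handles a new element $g$ by the first applicable rule:

1. If $|g|=0$, forward $g$ to the first child, encoded with zero coefficients.
2. If there is no pivot, make $g$ the pivot.
3. If $|g|\le\Lambda|p|$, forward $[g,p]$ to the child for its coordinate system.
4. Otherwise, forward $[p,g]$ to the child for its coordinate system, and make $g$ the pivot.

Each forwarded element is determined by at most two stream elements. We store these in place of each child register. If the children have sizes $N_i$, the resulting stack has size $1+2\sum_iN_i$. Its decisions have the required scaling invariance.

It remains to prove (11). Choose $B$ small enough for all identities, all children, and the bound $C_0$. Let $C'\ge1$ bound the children's constants. Fix a time and $\xi\in B$.

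By (12), each forwarded element currently stored by a child has its value in $(1+C_0\Lambda)H(\xi)$. For fixed $\xi$, decoding is a linear map. The induction hypothesis thus shows that every element ever forwarded has its value in

$$
C_1H(\xi),\qquad C_1=C'(1+C_0\Lambda).
$$

Let $p_1,\dots,p_J$ be the successive pivots. Rule 4 gives

$$
p_i=q_ip_{i+1}+[p_i,p_{i+1}],\qquad |q_i(\xi)|\le C_0/\Lambda=\tfrac12.
$$

The last pivot is stored, so $p_J(\xi)\in H(\xi)$. Backward induction yields $p_i(\xi)\in2C_1H(\xi)$ for every $i$, independently of $J$.

Every other received element was either forwarded unchanged or is the sum of a forwarded element and a multiple of a pivot. The multiplier has modulus at most $C_0\Lambda$ at $\xi$. Hence (11) holds with $C=(1+2C_0\Lambda)C_1$.

**Part IV: Covering the parameter set.** For $\theta_0\in\Theta$, the germs $c\,g(a,\theta_0+\cdot)$ with $c\ge0$ and $a\in\mathbb A$ form a tame cone in $\mathcal O_m^n$. Each germ is stored through its weighted sample. Taking norms in (11) gives (4) on a ball about $\theta_0$.

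Finitely many such balls cover $\Theta$. Running their stacks in parallel and taking the largest constant proves the theorem. ∎

### A.3 Proof of Theorem 10 and Corollary 12

Shift time so that $t_0=0$. Let $\varepsilon_j=\|\bar\zeta_j-\zeta_j\|$, with $\varepsilon_j=0$ if $\psi$ is absent. Define

$$
F_t=\max_{j\in\mathbb I_{[0,t-M]}}\mu^{t-j}\varepsilon_j,\qquad b_t=\max\{E_t^\mu,F_t\}.
$$

Below, $c$ denotes constants independent of $t$, $M$, the input and the data.

**Part I: Construction of the solution.** Let $t\ge\ell+M$. For $j\in\mathbb I_{[\ell,\tau]}$,

$$
\mu^{t-j}\|\bar\omega_j-\omega_j\|\le2\ell\mu^{-\ell}b_t. \tag{13}
$$

The maps $\sigma$ and $r$ are Lipschitz on the relevant compact sets, and $r$ vanishes along the true solution. Therefore the true parameter and the true states $s_{\tau+1},\dots,s_t$ give (6) a value at most $cb_t$. The same bound holds for the minimizer.

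Theorem 8 now gives

$$
\mu^{t-j}\|g(a_j,\hat\theta)\|\le cb_t\qquad\text{for all }j\in\mathbb I_{[\ell,\tau-1]}.
$$

Extend the minimizing states backwards by $\hat s_j=\sigma(\hat\theta,\bar\omega_j)$ for $j\in\mathbb I_{[\ell,\tau]}$. All these states lie in $\mathbb S_1$. By (5) and (6),

$$
\mu^{t-j}\|r(\hat s_j,\hat s_{j+1},\hat\theta,\bar d_j)\|\le cb_t\qquad(j\in\mathbb I_{[\ell,t-1]}).
$$

Set $\hat w_j=\hat s_{j+1}-f(\hat s_j,\hat\theta,u_j)$ and $\hat y_j=h(\hat s_j,\hat\theta,u_j)$. This defines a solution with the true input that ends at $\hat x_t$. Its data satisfy

$$
\hat d_j-d_j=\big(0,\ r(\hat s_j,\hat s_{j+1},\hat\theta,d_j)\big).
$$

Lipschitz continuity in the last argument gives

$$
\mu^{t-j}\|\hat d_j-d_j\|\le cb_t. \tag{14}
$$

The first term of (6) gives $\mu^t\|\hat\theta-\theta\|\le cb_t$. Together with (13), this yields

$$
\mu^{t-\ell}\|(\hat s_\ell,\hat\theta)-x_\ell\|\le c\mu^{t-\ell}\big(\|\hat\theta-\theta\|+\|\bar\omega_\ell-\omega_\ell\|\big)\le cb_t.
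$$

During the initial phase, the true solution gives (7) a value at most $cE_t^\mu$. The same construction, with the triangle inequality for the initial state, then applies on $\mathbb I_{[0,t]}$. Thus there is $c_1$, independent of $M$, such that

$$
\Delta_t^\mu\le c_1\max\{E_t^\mu,F_t\}\qquad(t\ge0). \tag{15}
$$

If $\psi$ is absent, then $F_t=0$, which proves case (a). For Corollary 12, the objective has no prior term, and the argument up to (14) applies with $b_t=\delta$.

**Part II: Small gain.** In case (b), Lemma 4 applied to $\psi$ gives $\|\psi(\hat x_t)-\zeta_t\|\le C_\psi\Delta_t^\mu$. Passing to a nearest point of $\mathbb Z_0$ at most doubles this error.

For use in Appendix B, we also allow $\bar\zeta_t$ to be rounded within $\mathbb Z_0$, with error at most $\epsilon\ge0$. With $c_2=2C_\psi c_1+1$, inequality (15) gives

$$
\varepsilon_t\le c_2\max\{E_t^\mu,F_t,\epsilon\}. \tag{16}
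$$

Choose $M\ge1$ such that $c_2(\mu/\rho)^M\le1$, and put $e_t=\max\{E_t^\rho,\epsilon\}$. Then $\rho^{t-j}e_j\le e_t$ for $j\le t$.

Suppose $\varepsilon_j\le c_2e_j$ for all $j<t$. It follows that

$$
F_t\le c_2(\mu/\rho)^Me_t\le e_t.
$$

Since $E_t^\mu\le E_t^\rho$, inequality (16) gives $\varepsilon_t\le c_2e_t$. By induction, $F_t\le e_t$ for all $t$. Hence

$$
\Delta_t^\mu\le c_1\max\{E_t^\rho,\epsilon\}. \tag{17}
$$

Taking $\epsilon=0$ proves case (b). ∎

## B Proof of Proposition 13

**Part I: Upper bound.** Use the MHE with $\mu\ge\lambda_\phi$ and $\rho<1$. Round $\bar d_t$ and $\bar\zeta_t$ to $c\epsilon$-nets of their compact sets, where $c>0$ is sufficiently small. Each rounded value takes $O(\log(1/\epsilon))$ bits.

By Lemma 4 and (15) or (17), the error is at most $\epsilon$ after $T=O(\log(1/\epsilon))$ steps. Start a new copy every $T$ steps from a fixed prior, run it for $2T$ steps, and use the older active copy. At most two copies are active. Each stores a fixed number of rounded values and ages at most $2T$, which proves statement 1.

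**Part II: A smooth system.** Choose $\chi\in C^\infty(\mathbb R)$ with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Use (9) with $\theta=(p,q)\in[0,1]^2$, $\mathbb U=[0,1]^5$, and

$$
y=[u]_2p+e^{-1/[u]_3}\,\chi\!\left(\frac{p-[u]_4}{[u]_3}\right)(q-[u]_5).
$$

The second term is defined as zero for $[u]_3\le0$. The output map is $C^\infty$, because the exponential dominates every negative power of $[u]_3$ arising from differentiation.

For $T\ge0$, $k\ge1$ and $\mathbf b=(b_0,\dots,b_k)\in[0,1]^{k+1}$, let $\mathcal U$ contain the input that vanishes except for

$$
u_{T+i}=(0,0,1/k,i/k,b_i)\quad(0\le i\le k),\qquad u_{T+k+1}=((2e)^{-k},1,0,0,0).
$$

The parameter affects $z_t$ only at $t=T+k+2$, through $(2e)^{-k}q$.

Suppose $t_0\le T$. Choose $i$ with $|p-i/k|\le1/(2k)$, and let $L_\chi$ be a Lipschitz constant of $\chi$. Since $y_{T+k+1}=p$,

$$
|q-\tilde q|\le e^k|y_{T+i}-\tilde y_{T+i}|+L_\chi k\,|y_{T+k+1}-\tilde y_{T+k+1}|.
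$$

Multiplying by $(2e)^{-k}$ and using $t-(T+i)\le k+2$ gives a bound by a constant times $\Delta_t^{1/2}$, the distance with discount $\mu=1/2$. If $t_0>T$, the initial-state term gives such a bound, because $t-t_0\le k+1$. Thus $z$ is exponentially δ-IOOS, uniformly over $\mathcal U$.

Take the operating region $[0,1]\times\{0\}$ and $s_0=0$. Restrict each $b_i$ to $2^{-k}\mathbb I_{[0,2^k-1]}$, giving $2^{k(k+1)}$ vectors. For every $i$, the parameter $(i/k,b_i)$ produces zero outputs before time $T+k+1$.

With fewer than $k(k+1)$ bits, two vectors $\mathbf b\ne\mathbf b'$ lead to the same automaton state at that time. Choose $i$ with $b_i\ne b_i'$, and use the parameters $(i/k,b_i)$ and $(i/k,b_i')$ in the two experiments. The next data agree, so the estimates at $T+k+2$ agree. The true values differ by at least $(4e)^{-k}$.

Since $T$ is arbitrary, accuracy $\epsilon<\tfrac12(4e)^{-k}$ requires at least $k(k+1)$ bits. This proves statement 2.

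**Part III: A polynomial system.** Let $\Theta=[-1/2,1/2]$, $\mathbb U=[0,1]^2$ and $\mathbb S=\mathbb W=\mathbb R^2$. Let $\mathcal U$ contain all inputs, and consider

$$
s_{t+1}=\begin{pmatrix}\theta[s_t]_1+[u_t]_1\\ [u_t]_2[s_t]_1\end{pmatrix}+w_t,\qquad y_t=[u_t]_2\theta,\qquad z_t=[s_t]_2.
$$

For known $\theta$, this system is incrementally exponentially stable. For two solutions with a common input and states bounded by $R$,

$$
|[s_t-\tilde s_t]_1|\le2^{t_0-t}\|s_{t_0}-\tilde s_{t_0}\|+\sum_{j=t_0}^{t-1}2^{j+1-t}\|w_j-\tilde w_j\|+2R|\theta-\tilde\theta|.
$$

Multiply by $[u_t]_2$ and use $[u_t]_2|\theta-\tilde\theta|=|y_t-\tilde y_t|$. Summing the geometric series shows that $z$ is exponentially δ-IOOS with $\lambda=3/4$.

Take the operating region $[-2,2]^2\times\{0\}$ and $s_0=0$. Use the same $2^{k(k+1)}$ vectors $\mathbf b$. Let the input vanish except for $u_{T+i}=(b_i,0)$, $0\le i\le k$, and $u_{T+k+1}=(0,1)$. For every $\theta$, the outputs vanish before $T+k+1$, and

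$$
y_{T+k+1}=\theta,\qquad z_{T+k+2}=\sum_{i=0}^kb_i\theta^{k-i}.
$$

With fewer than $k(k+1)$ bits, two vectors again share an automaton state at time $T+k+1$. Their polynomials differ by a polynomial of degree $n\le k$ whose leading coefficient has modulus at least $2^{-k}$.

By Chebyshev's extremal theorem, a monic polynomial of degree $n$ has modulus at least $4^{-n}$ somewhere on any interval of length one. For some $\theta\in\Theta$, the two true values therefore differ by at least $8^{-k}$, while the estimates coincide. Accuracy $\epsilon<\tfrac12\,8^{-k}$ requires at least $k(k+1)$ bits, which proves statement 3. ∎
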